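# Globally stable Newton-based stochastic extremum seeking for noisy concave maps, with map-independent constant gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design a sampled-data Newton-based stochastic extremum seeking algorithm with constant gains. We prove that it is globally stable on the infinite time horizon, in the sense of exponential ultimate boundedness in the mean, for every continuous concave map with a nonempty bounded set of maximizers. The map may be nonsmooth, arbitrarily ill-conditioned and slowly drifting. The measurement noise is additive and independent, has unknown scale, and satisfies a mild density condition that requires no moments. The gains, the guaranteed rate, and the bound on the steady-state loss (truncated at the noise scale and measured in its units) depend only on the number of inputs $n$ and one design parameter $\varepsilon$. Under the admitted drift, the loss bound is minimax optimal up to a factor polynomial in $n$ and $\ln(1/\varepsilon)$. The result extends to globally exponentially stable plants with a compact input set and a sufficiently long hold time.

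## 1. Introduction

Extremum seeking (ES) steers the input of a plant to the optimum of an unknown steady-state map, using only output measurements. Its deterministic theory covers local stability (Krstic & Wang, 2000), semiglobal stability (Tan, Nešić, & Mareels, 2006), and Newton-based designs whose local rate does not depend on the Hessian (Moase, Manzie, & Brear, 2010; Ghaffari, Krstic, & Nešić, 2012). Recent work treats unbiased convergence (Yilmaz, Diagne, & Krstic, 2024), degenerate extrema (Grushkovskaya & Eisa, 2026) and nonsmooth maps (Williams, 2026).

In the stochastic case, Stanković and Stipanović (2010) handle measurement noise with vanishing gains. Dimitrieski, Reyer, Belabbas, and Ebenbauer (2024) obtain global moment estimates for scalar quadratic maps. Liu and Krstic (2014) combine random perturbations with a Riccati filter that inverts the Hessian. Their theorems are local and noise-free, and they hold in the limit of infinitely fast perturbations. For dynamic plants they concern the reduced system. That paper leaves non-local stability open and reports that performance deteriorates with the condition number. It raises the question of whether a stochastic Newton loop with fixed gains can be independent of the map globally and for all time.

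The closest results lie outside the ES literature. Lattimore and György (2023) and Fokkema, van der Hoeven, Lattimore, and Mayo (2024) prove square-root regret for convex bandits by a Newton method with shaped Gaussian perturbations. Bakhtiari, Jamieson, Lattimore, and Ratliff (2026) give sharper adversarial bounds, and Liu, Baudry, Zimmert, Rebeschini, and Akhavan (2025) treat changing losses. These bounds depend on the dimension much better than ours. However, they are finite-horizon results that assume known bounds on the location of the optimum, on the range or slope of the map, and on the noise. For evolution strategies, linear convergence has been proved for noise-free quadratic or scaling-invariant functions and for local minima (Glasmachers & Krause, 2020; Touré, Auger, & Hansen, 2021; Gissler, 2026).

In this paper we answer the question affirmatively for concave maps, with a modified, sampled-data loop. The Riccati filter shapes the perturbation, demodulation uses only the index of the worst of three measurements, and the perturbation is dilated whenever the estimate has travelled far. Let $\sigma$ be the unknown noise scale and $R_0$ an affine-invariant measure of the initial error. After $\varepsilon^{-2}\ln R_0$ cycles, the average loss, truncated at $\sigma$, is at most $\mathrm{poly}(n,\ln(1/\varepsilon))\,\varepsilon\sigma$. The map enters this statement only through $R_0$. To our knowledge, no constant-gain ES scheme or covariance-adapting random search has previously been proved globally stable on this class under noise.

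Several ingredients are borrowed. Moving away from the worst sample goes back to Spendley, Hext, and Himsworth (1962), and shrinking the covariance along bad samples to Jastrebski and Arnold (2006). The dilation rule is a variant of the evolution path of Hansen and Ostermeier (2001). Following Lattimore and György (2023), we pair a normalized error with a log-determinant and keep the Hessian gain below the gradient gain. Their analysis confines the optimum to a focus region with high probability, and over infinite time a constant-gain loop must also recover from leaving such a region. What is new here is a dimension-free inequality for the worst of three samples, and an explicit Lyapunov function that is valid on the whole state space.

Section 2 studies the ranking signal for one parameter. Section 3 gives the multi-parameter algorithm and the main theorem. Section 4 treats dynamic systems, and Section 5 contains an example and a lower bound. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the operator norm.

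## 2. Single-parameter ranking signal for static maps

Consider noisy measurements
$$y=f(\theta)+\xi \tag{1}$$
of a concave map.

**Assumption 2.1.** For some $\sigma>0$, the noise $\xi$ has a density bounded by $1/\sigma$, and some interval of length $\sigma$ has probability at least $1/10$.

The designer does not know $\sigma$. Gaussian, uniform, Laplace and Cauchy laws of any location and scale qualify.

We apply three independent Gaussian perturbations and keep the one with the lowest output. This section treats a monotone scalar map. Appendix A reduces the general case to it.

Let $U:\mathbb R\to[0,\infty)$ be convex and nondecreasing. It represents the loss, in units of $\sigma$, as a function of the perturbation. Let $Z,Z_1,Z_2,Z_3$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Let $\zeta,\zeta_1,\zeta_2,\zeta_3$ be copies of $-\xi/\sigma$, with all these variables independent. Then $\zeta$ has a density $\pi\le1$, and $\mathbb P(\zeta\in\mathcal I)\ge1/10$ for an interval $\mathcal I$ of length one.

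Let $F$ be the distribution function of the noisy losses $X_j=U(Z_j)+\zeta_j$. A sample with loss $t$ is ranked worst with probability
$$\Lambda(t)=\mathbb P\{t+\zeta_1>\max(X_2,X_3)\},\qquad \Lambda'(t)=2\int\pi(s-t)F(s)F'(s)\,ds. \tag{2}$$
The derivative is continuous and takes values in $[0,1]$. Writing $U$ for $U(Z)$, define
$$h_1=3\mathbb E[(Z^2-1)\Lambda(U)],\qquad D_1=3\mathbb E[U\Lambda'(U)],\qquad \ell=\mathbb E\min(U,1). \tag{3}$$
Thus $h_1$ is the excess second moment of the worst perturbation. Put $a(t)=\Phi^{-1}(\mathbb P\{U\le t\})$, so that $\{U>t\}=\{Z>a(t)\}$ almost surely. We read $\varphi(a)$ and $a\varphi(a)$ as zero at $a=\pm\infty$.

We first determine the sign of $h_1$. By symmetry,
$$h_1=6\mathbb E\big[(Z_1(Z_1-Z_2)-1)\mathbf 1\{X_1>X_2>X_3\}\big]+3\mathbb E\big[Z_1Z_2\mathbf 1\{X_1>X_3,\ X_2>X_3\}\big].$$
Let $P(t,t')=\mathbb P\{t+\zeta_1>t'+\zeta_2>X_3\}$. Its derivative
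$$\partial_1P(t,t')=\int\pi(s-t)\pi(s-t')F(s)\,ds$$
is continuous, nonnegative and symmetric in $(t,t')$. Integrate the first term of $h_1$ by parts in $Z_1$, then symmetrize in $Z_1,Z_2$. It becomes
$$3\mathbb E\big[(Z_1-Z_2)(U'(Z_1)-U'(Z_2))\,\partial_1P(U(Z_1),U(Z_2))\big]\ge0 .$$
The integrals converge because $P(U(\cdot),t')$ is bounded and monotone. Conditioning the second term on $X_3$ gives
$$h_1\ge3\mathbb E[\beta(X_3)^2]\ge0,\qquad \beta(s)=\mathbb E[Z_1\mathbf 1\{X_1>s\}]=\mathbb E\,\varphi(a(s-\zeta)). \tag{4}$$

Next we compare $h_1+D_1$ with $\ell$. Let $t_i=U(i)$.

*Case 1: $t_2-t_1>1$.* By convexity, $t_4-t_3>1$. If $Z_3\in[2,3]$ and $\zeta_3,\zeta\in\mathcal I$, then $X_3-\zeta\in(t_1,t_4)$, so $a(X_3-\zeta)\in[1,4]$. Hence $\beta(X_3)\ge\varphi(4)/10$ with probability at least $c$. By (4), $h_1\ge c\ge c\ell$.

*Case 2: $t_2-t_1\le1$.* Let $F_0(s)=\mathbb P\{X_1\le s,\ Z_1\in[1,2],\ \zeta_1\in\mathcal I\}$. Its density is supported in an interval of length two, and $F_0(\infty)\ge c$. By (2) and the Cauchy–Schwarz inequality,
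$$D_1\ge6t_1\int (F_0')^2F_0\ge3t_1\Big(\int F_0'\sqrt{F_0}\Big)^2\ge ct_1. \tag{5}$$

Since $\mathbb E[(Z^2-1)\mathbf 1\{Z>a\}]=a\varphi(a)$, we also have
$$h_1=3\int_0^\infty a(t)\varphi(a(t))\Lambda'(t)\,dt. \tag{6}$$
For $t\ge t_1$ we have $a\ge1$, and therefore $a\varphi(a)\ge1-\Phi(a)=\mathbb P\{U>t\}$. For $t<t_1$ we use $a\varphi(a)\ge\mathbb P\{U>t\}-4/3$. Since $\mathbb E\Lambda(U)=1/3$, it follows that
$$h_1\ge1-3\Lambda(0)-4t_1. \tag{7}$$

Because $U\ge0$,
$$\tfrac13-\Lambda(0)\ge\mathbb P\{\zeta_3<\zeta_2<\zeta_1\le\zeta_2+U(Z_2)\}.$$
Split $\mathcal I$ into a lower and an upper part, each of probability at least $1/20$. Given $s=\min(U(Z_2),1)>0$, cut the upper part into at most $2/s$ intervals of length at most $s$. By Cauchy–Schwarz, $\zeta_1$ and $\zeta_2$ fall in the same one with probability at least $s/800$. Half of this event has $\zeta_2<\zeta_1$. Independently, $\zeta_3$ falls in the lower part with probability at least $1/20$. Hence $1-3\Lambda(0)\ge c\ell$.

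Together with (4), (5) and (7), this proves the following.

**Lemma 2.1.** *There is an absolute constant $c_*>0$ such that, under Assumption 2.1, every convex nondecreasing $U\ge0$ satisfies $h_1\ge0$ and $h_1+D_1\ge c_*\ell$.*

## 3. Multi-parameter Newton algorithm for static and drifting maps

### 3.1. Algorithm design

The inputs must lie in a known closed convex set $\Theta\subseteq\mathbb R^n$ with nonempty interior. The choice $\Theta=\mathbb R^n$ is allowed. Cycle $k=0,1,\dots$ uses the probes and measurements
$$\theta_{k,j}=\hat\theta_k+A_kz_{k,j},\qquad y_{k,j}=f_k(\theta_{k,j})+\xi_{k,j}+\delta_{k,j},\qquad j=1,2,3. \tag{8}$$
A probe outside $\Theta$ is not applied, and the input keeps its previous value.

Let $\mathcal F_k$ contain everything that precedes the probes of cycle $k$, including $f_k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Let $\varepsilon\in(0,1)$ be the design parameter and $\mathbb B$ the closed unit ball.

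**Assumption 3.1.** Given $\mathcal F_k$, the six variables $z_{k,j},\xi_{k,j}$ are independent. The $z_{k,j}$ are $\mathcal N(0,I)$. The three $\xi_{k,j}$ have a common law satisfying Assumption 2.1, with the same $\sigma$ in every cycle. The disturbances are arbitrary subject to $|\delta_{k,j}|\le\varepsilon\sigma$.

**Assumption 3.2.** Each $f_k:\Theta\to\mathbb R$ is continuous and concave and attains its maximum $f_k^*$. There are $\mathcal F_k$-measurable vectors $\theta_k^\circ$ and invertible matrices $B_k$ such that
$$\theta_k^\circ+B_k\mathbb B\ \subseteq\ S_k:=\{\theta\in\Theta:f_k(\theta)\ge f_k^*-\varepsilon\sigma\}\ \subseteq\ \theta_k^\circ+nB_k\mathbb B. \tag{9}$$
The $n\times(n+1)$ matrix $\Delta_k=B_k^{-1}[\,\theta_{k+1}^\circ-\theta_k^\circ,\ B_{k+1}-B_k\,]$ satisfies
$$\|\Delta_k\|\le\varepsilon,\qquad\|\mathbb E_k\Delta_k\|\le\varepsilon^2. \tag{10}$$

For a fixed continuous concave map with a nonempty bounded set of maximizers, $S_k$ is a convex body. John's ellipsoid theorem then gives (9) with $\Delta_k=0$, so Assumption 3.2 imposes nothing further. Condition (10) also admits deterministic drift and random-walk drift of the position and shape of $S_k$.

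For a sufficiently large absolute constant $C_*$, choose
$$L=C_*\big(n+\ln(1/\varepsilon)\big),\qquad \kappa=L^7\varepsilon,\qquad\lambda=L^9\varepsilon^2,\qquad\rho=L^4,\qquad\text{with }L^{11}\varepsilon\le1. \tag{11}$$
The last condition holds for all $\varepsilon$ below an inverse polynomial in $n$.

If all three probes lie in $\Theta$, the *worst* probe is the one with the lowest measurement. Otherwise it is the one farthest from $\Theta$. Ties are broken arbitrarily. Let $\eta_k$ be its perturbation $z_{k,j}$, and define the demodulation signals
$$M_k=-\eta_k\mathbf 1\{|\eta_k|^2\le L\},\qquad N_k=(\eta_k\eta_k^T-I)\mathbf 1\{|\eta_k|^2\le L\}. \tag{12}$$
With $Q_k=(1-\lambda)I+\varepsilon N_k$, the algorithm is
$$\hat\theta_{k+1}=\hat\theta_k+\kappa A_kM_k,\qquad\tilde A_k=A_kQ_k^{-1},\qquad\tilde p_k=p_k+\kappa M_k, \tag{13}$$
$$(A_{k+1},p_{k+1})=\begin{cases}(\tilde A_k,\tilde p_k),&|\tilde p_k|<\rho,\\ (8\tilde A_k,0),&|\tilde p_k|\ge\rho.\end{cases} \tag{14}$$
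The initial state is arbitrary, with $A_0$ invertible and $|p_0|<\rho$. We take the data at $k=0$ to be deterministic. By (11),
$$\|Q_k-I\|\le2L\varepsilon\le\tfrac1{10},\qquad\kappa|M_k|\le1 .$$

To see the Newton structure, put $\Gamma=AA^T$, $\hat G=A^{-T}M$ and $\hat H=A^{-T}NA^{-1}$. To first order in the gains, (13) reads
$$\hat\theta^+-\hat\theta=\kappa\Gamma\hat G,\qquad\Gamma^+-\Gamma\approx2\lambda\Gamma-2\varepsilon\Gamma\hat H\Gamma .$$
Up to sign and scale, these are the update and the Riccati filter of Liu and Krstic (2014). Here $\Gamma$ is also the covariance of the perturbation.

We measure the state error and the truncated loss by
$$R_k=1+|B_k^{-1}(\hat\theta_k-\theta_k^\circ)|+\|B_k^{-1}A_k\|+\|A_k^{-1}B_k\|,\qquad J_k=\frac13\sum_{j=1}^3\min\{f_k^*-f_k(\theta_{k,j}),\sigma\}. \tag{15}$$
We set $f_k=-\infty$ outside $\Theta$, so a probe that is not applied is charged $\sigma$.

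### 3.2. Stability analysis

We drop the index $k$ within a cycle. A tilde denotes the value after (13) and after the map has moved, but before (14). Inequalities such as $Cn\le L$ hold because $C_*$ is large. Put
$$\gamma=\lambda L=L^{10}\varepsilon^2,\qquad m=100L .$$

**Step 1. Estimate the average signals.**

Let $u(z)=(f^*-f(\hat\theta+Az))/\sigma$ and $\ell=\mathbb E_k\min(u(z_{k,1}),1)$, so that $\mathbb E_kJ_k=\sigma\ell$. Let $\eta^0$ be the perturbation that would be selected if the disturbances $\delta_{k,j}$ vanished. Define
$$g=-\mathbb E_k\eta^0,\qquad G=\mathbb E_k[\eta^0\eta^{0T}]-I,\qquad h=\operatorname{tr}G,\qquad D(x)=h+g^Tx+3\varepsilon .$$
Appendix A proves that, for every $x$ with $u(x)\le\varepsilon$,
$$h\ge0,\qquad D(x)\ge0,\qquad D(x)+h\ge c_*\ell, \tag{16}$$
$$|Gx|\le CL^{3/2}(D(x)+h)+\varepsilon(1+|x|). \tag{17}$$
It also proves
$$|\mathbb E_kM-g|+\|\mathbb E_kN-G\|\le CL\varepsilon. \tag{18}$$
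The coefficient of $D(x)+h$ in (17) does not grow with $|x|$. This is what permits a global analysis.

**Step 2. Construct the Lyapunov functions.**

Consider the $2n$ points $\theta^\circ\pm Be_i$ of $S$. Their normalized positions $A^{-1}(\theta^\circ\pm Be_i-\hat\theta)$ form a family $x=(x^1,\dots,x^{2n})$ with $u(x^i)\le\varepsilon$.

On such families we use the inner product $\langle x,x'\rangle=\frac1{2n}\sum_i x^{iT}x'^i$ and its norm $|\cdot|_*$. A bar denotes the average of a family, and a vector is identified with a constant family. Set
$$v=x+p,\qquad r=\sqrt{1+|v|_*^2},\qquad\Omega=\tfrac12|p|^2-p^T\bar v+2\rho r,\qquad Y=\frac{\Omega}{2L^7},\qquad\nu=\ln|\det(B^{-1}A)| .$$
The two Lyapunov functions are
$$W=Y+\nu,\qquad V=(1+Y/m)^me^{\nu}. \tag{19}$$

Since $|v|_*^2=|\bar v|^2+\|A^{-1}B\|_F^2/n$, we have
$$\|A^{-1}B\|\le\sqrt n\,r,\qquad\tfrac12|p|^2+(2\rho-|p|)r\le\Omega\le\tfrac12|p|^2+(2\rho+|p|)r. \tag{20}$$
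At the start of a cycle $|p|<\rho$, so $r\le2L^3Y$. We claim that then
$$L^{-L}R\,(1+Y/m)^{99L}\le V\le R^{201L},\qquad W\ge-L^3. \tag{21}$$

For the upper bound on $V$, note that $R\ge3$ and $|x|_*\le R^2$. By (20), $Y\le2L+R^2$, so $1+Y/m\le R^2$. Also $e^\nu\le R^n$.

For the lower bounds, let $q=L^5(1+Y/m)$, which exceeds both $\sqrt n\,r$ and $1+r+\rho$. The singular values of $B^{-1}A$ are at least $1/q$ and have product $e^\nu$. Therefore
$$e^\nu q^n\ge1,\qquad \|B^{-1}A\|\le e^\nu q^{n-1}.$$
Moreover $|B^{-1}(\hat\theta-\theta^\circ)|\le\|B^{-1}A\|(r+\rho)$. Hence $R\le3e^\nu q^{n+1}$, which gives the lower bound on $V$. Finally, $\nu\ge-n\ln q\ge-5n\ln L-Y$ gives the bound on $W$.

A small loss also confines the state. For $1\le t\le1/\varepsilon$,
$$\ell\le t\varepsilon/2\quad\Longrightarrow\quad|B^{-1}(\hat\theta-\theta^\circ)|\le2nt,\qquad\|B^{-1}A\|\le2nt. \tag{22}$$
Indeed, by Markov's inequality a probe lies in the closed convex set $S'=\{f\ge f^*-t\varepsilon\sigma\}$ with probability at least $1/2$. Thus $S'$ contains $\hat\theta$ as well as $\theta^\circ$. By concavity, $S'$ lies in the $t$-fold enlargement of $S$ about a maximizer, so $B^{-1}S'$ has diameter at most $2nt$. This gives the first bound. Projection onto the leading left singular vector of $B^{-1}A$ gives $1/2\le2nt/(\sqrt{2\pi}\|B^{-1}A\|)$, and hence the second.

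**Step 3. Compute the drift before dilation.**

Write $D=D(\bar x)$, which is the average of the $D(x^i)$. Appendix B derives from (16)–(18) that
$$\mathbb E_k[\tilde Y-Y]\le-\tfrac\varepsilon4D+\tfrac{3\varepsilon}4h-\tfrac\lambda6Y+3\gamma,\qquad\mathbb E_k[\tilde\nu-\nu]\le-\varepsilon h+\gamma. \tag{23}$$
It also gives the pathwise bounds
$$|\tilde Y-Y|\le CL^{7/2}\varepsilon(Y+L),\qquad|\tilde\nu-\nu|\le L^2\varepsilon. \tag{24}$$

**Step 4. Examine the dilation.**

Suppose that (14) dilates. Then $\rho\le|\tilde p|\le\rho+1$, and (20) gives $\tilde\Omega\ge\rho^2/2+(\rho-1)\tilde r$. In particular $\tilde Y\ge L/4$. After the dilation, $p=0$ and $v=(\tilde v-\tilde p)/8$, so
$$\Omega_{k+1}\le2\rho\Big(1+\frac{\tilde r+\rho+1}8\Big)\le\tfrac23\tilde\Omega .$$
Thus $Y$ falls by at least $L/12$. By concavity, $m\ln(1+Y/m)$ falls by at least
$$\frac{m\tilde Y}{3(m+\tilde Y)}\ge \frac L{13}.$$
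Meanwhile $\nu$ rises by $n\ln8\le L/13$. Hence $W_{k+1}\le\tilde W_k$ and $V_{k+1}\le\tilde V_k$ in every cycle.

Adding the two inequalities in (23) and using (16), we obtain
$$\mathbb E_kW_{k+1}\le\mathbb E_k\tilde W_k\le W_k-\tfrac{c_*}4\varepsilon\ell_k+4\gamma. \tag{25}$$

**Step 5. Establish global stability.**

We exponentiate the drift, as in Hajek (1982). Put $\alpha=m/(m+Y)\in(0,1]$ and
$$\Sigma=\alpha(\tilde Y-Y)+\tilde\nu-\nu .$$
By concavity of the logarithm, $\tilde V\le Ve^\Sigma$. By (24), $|\Sigma|\le CL^{9/2}\varepsilon$, so $\Sigma^2\le\gamma\le1$ and $e^\Sigma\le1+\Sigma+\gamma$. Since $h\ge0$, we may replace $-\varepsilon h$ in (23) by $-\alpha\varepsilon h$. Therefore
$$\mathbb E_kV_{k+1}\le V\Big[1-\alpha\Big(\tfrac{c_*}4\varepsilon\ell+\tfrac\lambda6Y\Big)+5\gamma\Big].$$
There are three cases.

- If $Y\ge m$, then $\alpha\lambda Y/6\ge50\gamma/6$, and the bracket is at most $1-\gamma$.
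- If $Y<m$ and $\ell>L^{11}\varepsilon/2$, then $\alpha c_*\varepsilon\ell/4\ge c_*L\gamma/16\ge6\gamma$. The bracket is again at most $1-\gamma$.
- Otherwise, (22) with $t=L^{11}$ gives $e^\nu\le L^{12n}$. Thus $V\le2^mL^{12n}\le L^m/6$, and the bracket is at most $1+5\gamma$.

In all cases $\mathbb E_kV_{k+1}\le(1-\gamma)V_k+\gamma L^m$. Using (21) and $\gamma\ge201L\varepsilon^2$, we get
$$\mathbb EV_k\le(R_0e^{-\varepsilon^2k})^{201L}+L^{100L}. \tag{26}$$

**Step 6. Bound the loss.**

For $k\ge\varepsilon^{-2}\ln R_0$, (26) gives $\mathbb EV_k\le2L^{100L}$. By (21) and Jensen's inequality,
$$\mathbb EY_k\le m(2L^{101L})^{1/(99L)}\le L^3/2,\qquad\mathbb E\nu_k\le\ln\mathbb EV_k\le L^3/2. \tag{27}$$
Sum (25) over $T\ge\varepsilon^{-2}$ consecutive such cycles and use $W\ge-L^3$. This yields
$$\frac1T\sum_k\mathbb E\ell_k\le\frac{8L^3}{c_*\varepsilon T}+\frac{16\gamma}{c_*\varepsilon}\le L^{11}\varepsilon. \tag{28}$$

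Let $1\le t\le(2L^{11}\varepsilon)^{-1}$. If $\ell_k\le tL^{11}\varepsilon$ and $Y_k\le tL^3$, then (20) and (22) give
$$R_k\le1+8ntL^{11}+2\sqrt n\,tL^6\le tL^{12}.$$
By (27), (28) and Markov's inequality, each of the two conditions fails with time-averaged probability at most $1/t$.

Finally, (21) and (26) give $\sup_k\mathbb EY_k^2<\infty$. By (24), the martingale $\mathcal M_T=\sum_{k<T}(\tilde W_k-\mathbb E_k\tilde W_k)$ has increments bounded in mean square. Hence $\mathcal M_T/T\to0$ almost surely. Step 4 and (21) give
$$\tfrac{c_*}4\varepsilon\sum_{k<T}\ell_k\le W_0+L^3+4\gamma T+\mathcal M_T .$$
The variables $J_k-\sigma\ell_k$ are bounded martingale differences, so their averages also tend to zero almost surely. We have proved the main result.

**Theorem 3.1.** *There is an absolute constant $C_*$ with the following property. Consider the algorithm (11)–(14) with measurements (8), under Assumptions 3.1 and 3.2, from any initial state.*

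*(i) For every $k\ge0$,*
$$\mathbb ER_k\le L^{101L}\Big[1+\big(R_0e^{-\varepsilon^2k}\big)^{201L}\Big]. \tag{29}$$

*(ii) For all integers $K\ge\varepsilon^{-2}\ln R_0$ and $T\ge\varepsilon^{-2}$, and all $1\le t\le(2L^{11}\varepsilon)^{-1}$,*
$$\frac1T\sum_{k=K}^{K+T-1}\mathbb EJ_k\le L^{11}\varepsilon\sigma,\qquad\frac1T\sum_{k=K}^{K+T-1}\mathbb P\{R_k>tL^{12}\}\le\frac2t. \tag{30}$$

*(iii) Almost surely,*
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}J_k\le L^{11}\varepsilon\sigma. \tag{31}$$

**Remark 3.1.** No limit in $\varepsilon$ is taken, and the tuning uses nothing about $f_k$, $\sigma$ or the initial error. Part (i) gives stability with a crude residual, while (ii) and (iii) give the accuracy. For fixed $n$, the factor $L^{11}\varepsilon$ tends to zero with $\varepsilon$. The constants and powers of $L$ are conservative and are not tuning recommendations.

**Remark 3.2.** By (31), the long-run fraction of probes whose loss exceeds $b\le\sigma$ is at most $L^{11}\varepsilon\sigma/b$. If the maps vary by at most $\omega\sigma$ over $\Theta$, with $\omega\ge1$, then the untruncated loss of the applied inputs obeys the same bounds multiplied by $\omega$. In general the truncation cannot be removed for this algorithm, since a Gaussian probe has infinite mean loss on $f(\theta)=-e^{|\theta|^4}$.

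**Remark 3.3.** Only the order of the measurements within a cycle is used. The theorem therefore still holds if $y$ passes through an unknown strictly increasing sensor characteristic, and $f_k^*$ may change arbitrarily between cycles. The term $\delta_{k,j}$ covers departures from concavity of size $\varepsilon\sigma$.

## 4. Newton algorithm for dynamic systems

Consider a plant, with any stabilizing inner loop already closed,
$$\dot\chi=\Psi(\chi,\theta),\qquad y=\psi(\chi)+\xi. \tag{32}$$
We use the sample-and-hold arrangement of Teel and Popović (2001). Each probe occupies a slot of length $\tau$, and $y$ is sampled at the end of the slot.

**Assumption 4.1.** The set $\Theta$ is compact. There are a continuous equilibrium map $l$ on $\Theta$ and constants $a_1\ge1$, $a_2>0$ such that, for every constant input $\theta\in\Theta$, all solutions exist for $t\ge0$ and satisfy
$$|\chi(t)-l(\theta)|\le a_1e^{-a_2t}|\chi(0)-l(\theta)| .$$

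**Assumption 4.2.** The function $\psi$ is locally Lipschitz, and $f=\psi\circ l$ is concave on $\Theta$. The perturbations and noise samples are as in Assumption 3.1.

Let $d_l$ be the diameter of $l(\Theta)$. Let $K_\psi>0$ be a Lipschitz constant of $\psi$ on the closed unit neighbourhood of $l(\Theta)$. Put
$$e_*=\min\{1,\varepsilon\sigma/K_\psi\},\qquad\tau^*=a_2^{-1}\ln\big(a_1(2+4d_l/e_*)\big). \tag{33}$$

Let $\theta_{(i)}\in\Theta$ be the input in slot $i\ge1$, with an arbitrary initial input $\theta_{(0)}\in\Theta$. Set $e_i=|\chi(i\tau)-l(\theta_{(i)})|$. For $\tau\ge\tau^*$,
$$e_i\le a_1e^{-a_2\tau}(e_{i-1}+d_l)\le\tfrac12e_{i-1}+\tfrac14e_* .$$
Hence the plant state is bounded, and $e_i\le e_*$ for all $i\ge k_0:=\lceil\log_2(1+2e_0/e_*)\rceil$.

From cycle $k_0$ on, the measurements therefore have the form (8) with $|\delta_{k,j}|\le\varepsilon\sigma$. Before that, (13)–(14) give $R_{k+1}\le10R_k$ whatever is measured. Applying Theorem 3.1 conditionally on $\mathcal F_{k_0}$ gives a result for the full closed loop.

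**Theorem 4.1.** *Consider the plant (32) under the algorithm (11)–(14), with Assumptions 4.1 and 4.2 and $\tau\ge\tau^*$. For every initial state of the plant and the controller, $\chi$ is bounded and $\sup_k\mathbb ER_k<\infty$. The bounds (30) hold for $K\ge k_0+\varepsilon^{-2}\ln(10^{k_0}R_0)$, with $T$ and $t$ as in Theorem 3.1. Moreover, the applied input satisfies*
$$\limsup_{t\to\infty}\frac1t\int_0^t\min\{f^*-f(\theta(s)),\sigma\}\,ds\le L^{11}\varepsilon\sigma\qquad\text{a.s.}$$

**Remark 4.1.** Only the hold time depends on the plant and the noise scale, and it does not involve the Hessian or the initial state. From cycle $k_0$ on, $\psi(\chi)$ is within $\varepsilon\sigma$ of $f(\theta)$ at the sampling instants. We do not claim this accuracy between samples.

## 5. Example and lower bound

Let $\Theta=\mathbb R^n$ and $f_k(\theta)=f_k^*+\frac12(\theta-\theta_k^*)^TH(\theta-\theta_k^*)$ with $H<0$. We may take $\theta^\circ_k=\theta_k^*$ and $B_k=\sqrt{2\varepsilon\sigma}(-H)^{-1/2}$. The second bound in (30) says that, for most cycles, $\Gamma_k$ matches $2\varepsilon\sigma(-H)^{-1}$ up to a factor polynomial in $L$. This holds whatever the condition number of $H$, which affects the settling time only through $\ln R_0$.

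Suppose that $\theta_k^*$ is a martingale whose steps $d_k$ satisfy $\frac12|d_k^THd_k|\le q$, with $q/\sigma$ small enough for (11). Then $\varepsilon=(q/\sigma)^{1/3}$ satisfies (10), and the loss bound becomes $L^{11}\sigma^{2/3}q^{1/3}$.

We now show that the order $\varepsilon\sigma$ cannot be improved under Assumptions 3.1 and 3.2. Let $\varepsilon\le1/4$ and $\Theta=\mathbb R^n$. Take $\delta_{k,j}=0$ and Gaussian noise of variance $\sigma^2/(2\pi)$. Let
$$f_k(\theta)=-\varepsilon\sigma|\theta-\theta_k^\circ|,$$
so that $B_k=I$.

Put $P=\lceil\varepsilon^{-2}/10\rceil\le\varepsilon^{-2}/5$ and divide time into blocks of $3P$ cycles. In cycle $i=0,\dots,3P-1$ of a block, the first coordinate of $\theta^\circ$ is
$$\pm\frac{\min\{i,P,3P-i\}}{10P},$$
and the other coordinates are zero. The signs of the blocks are independent and fair. Then $\|\Delta_k\|\le\varepsilon^2$.

Consider any causal algorithm that takes three measurements per cycle and knows everything except the signs. Fix a block and condition on the other signs. Flipping the sign of this block changes the mean of each of its measurements by at most $\varepsilon\sigma/5$. Through its first $2P$ cycles, the Kullback–Leibler divergence between the two observation laws is therefore at most
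$$6P\pi\varepsilon^2/25<1/2 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Consequently, in the cycles $P\le i<2P$, the first coordinate of each input is zero or has the wrong sign with probability at least $1/4$. Such an input loses at least $\varepsilon\sigma/10$. These cycles make up one third of the block, which proves the following.

**Theorem 5.1.** *For $\varepsilon\le1/4$, there are a random sequence of maps and a noise law satisfying Assumptions 3.1 and 3.2 on which every causal algorithm with three measurements per cycle has*
$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb EJ_k\ge\frac{\varepsilon\sigma}{120}.$$
*This holds even if the algorithm uses the measured values and knows the noise law and the shape of the map.*

## 6. Conclusions

With a shaped perturbation, ranking-based demodulation and a dilation rule, one constant-gain Newton-based stochastic ES law is globally stable for all continuous concave maps with a nonempty bounded set of maximizers, under noise of unknown scale. Its guaranteed rate and its truncated steady-state loss are independent of the map. Under the admitted drift, the loss bound is within a factor $120L^{11}$ of the best possible. Sharp dependence on the dimension, automatic selection of $\varepsilon$, and maps far from concave are not addressed here.

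## Appendix A. Multi-input ranking inequalities

Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$ and let $z\sim\mu$. All expectations here are conditional on $\mathcal F_k$. We use the following extension of the inequality of Ehrhard (1983).

**Theorem A.1** (Borell, 2008). *Let $K,K'\subseteq\mathbb R^n$ be convex sets of positive measure. If $\alpha,\alpha'>0$, $\alpha+\alpha'\ge1$ and $|\alpha-\alpha'|\le1$, then*
$$\Phi^{-1}(\mu(\alpha K+\alpha'K'))\ge\alpha\Phi^{-1}(\mu(K))+\alpha'\Phi^{-1}(\mu(K')).$$

We also use $\mathbb Ee^{|z|^2/4}=2^{n/2}$, which with (11) gives
$$\mathbb E\big[|z|^3\mathbf 1\{|z|^2>L\}\big]\le C2^{n/2}e^{-L/8}\le\varepsilon^2. \tag{A.1}$$

*Reduction to Lipschitz losses.* Define
$$u_i(z)=\inf_{\vartheta\in\Theta}\big\{(f^*-f(\vartheta))/\sigma+i\,|\hat\theta+Az-\vartheta|\big\}.$$
These functions are convex, Lipschitz and nonnegative, and they increase to $u$. Moreover $u_i(z)/i\to\operatorname{dist}(\hat\theta+Az,\Theta)$.

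Ties between undisturbed measurements, or between positive distances, have probability zero. So the index maximizing $u_i(z_{k,j})-\xi_{k,j}/\sigma$ is almost surely that of $\eta^0$ for all large $i$. By dominated convergence, the corresponding $g$, $G$ and $\ell$ converge. Since $u_i(x)\le u(x)\le\varepsilon$, it suffices to prove (16) and (17) for convex Lipschitz $u\ge0$.

*Reduction to one parameter.* Let $K_t=\{u\le t\}$ and
$$U(s)=\inf\{t:\mu(K_t)\ge\Phi(s)\}.$$
Then $U$ is nonnegative and nondecreasing, and $U(Z)$ has the law of $u(z)$. The inclusion $\alpha K_t+(1-\alpha)K_{t'}\subseteq K_{\alpha t+(1-\alpha)t'}$ and Theorem A.1 show that $U$ is convex. We adopt the notation of Section 2 for this $U$, so that $\mu(K_t)=\Phi(a(t))$.

The vector $\eta^0$ has density $3\Lambda(u)$ with respect to $\mu$. Put $w=3(\Lambda(u)-\Lambda(0))$. Then
$$0\le w\le3\min(u,1),\qquad g=-\mathbb E[zw],\qquad G=\mathbb E[(zz^T-I)w].$$

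Suppose $0<\mu(K_t)<1$. For $s\ge1$, Theorem A.1 with $K=K'=K_t$ and $\alpha=\alpha'=s/2$ gives $\mu(sK_t)\ge\Phi(sa(t))$, with equality at $s=1$. Differentiating from the right at $s=1$ yields
$$\mathbb E[(|z|^2-n)\mathbf 1\{u>t\}]\ge a(t)\varphi(a(t)).$$
Both sides vanish if $\mu(K_t)\in\{0,1\}$. Integrating against $3\Lambda'(t)\,dt$ and using (6), we find
$$h\ge h_1. \tag{A.2}$$

*Proof of (16).* For a locally Lipschitz vector field $X$ that has polynomial growth together with its derivative, Gaussian integration by parts gives
$$\mathbb E[X^T\nabla w]=\mathbb E[(z^TX-\operatorname{div}X)w]. \tag{A.3}$$
Let $q(z)=(z-x)^T\nabla w+3\varepsilon$. Convexity gives $(z-x)^T\nabla u\ge u(z)-\varepsilon$ almost everywhere. Since $0\le\Lambda'\le1$,
$$q\ge3u\Lambda'(u)\ge0 .$$
By (A.3) with $X=z-x$, we have $D(x)=\mathbb Eq\ge D_1\ge0$. Now (A.2) and Lemma 2.1 give (16).

*Proof of (17).* Apply (A.3) to $X=z^{(i)}(z-x)$ for each coordinate $z^{(i)}$. This gives
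$$Gx=\mathbb E[z(|z|^2-n-1)w]-\mathbb E[zq].$$
Splitting at $|z|^2=L$ and using (A.1), the first term has norm at most $3L^{3/2}\ell+3\varepsilon^2$.

Let $\phi(z)=\max(|z|-\sqrt L,0)$. Since $q\ge0$,
$$|\mathbb E[zq]|\le\sqrt L\,D(x)+\mathbb E[\phi q].$$
For $X=\phi(z)(z-x)$ we have
$$|z^TX-\operatorname{div}X|\le C(1+|x|)|z|^3\mathbf 1\{|z|^2>L\}.$$
By (A.3) and (A.1), $\mathbb E[\phi q]\le C\varepsilon^2(1+|x|)$. Bounding $\ell$ by (16) gives (17).

*Proof of (18).* The disturbances can change the selected index only if two undisturbed measurements differ by at most $2\varepsilon\sigma$. By Assumption 2.1, this has probability at most $12\varepsilon$. The signals in (12) have norm at most $L$, so their means change by at most $CL\varepsilon$. By (A.1), the truncation in (12) contributes at most $C\varepsilon^2$. ∎

## Appendix B. Drift of the Lyapunov functions

Put $s=r+\rho$, so that $|x|_*\le s$ and $L^4\le s\le2L^3(Y+L)$. The displacements of the points $\theta^\circ\pm Be_i$, multiplied by $A^{-1}$, form a family $d$ with members $A^{-1}B\Delta\,(1,\pm e_i^T)^T$. By (10) and (20),
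$$|d|_*\le\sqrt L\,\varepsilon r,\qquad|\mathbb E_kd|_*\le\sqrt L\,\varepsilon^2r .$$

From (13), $\tilde x=Q(x+d-\kappa M)$. Hence
$$b:=\tilde v-v=\varepsilon Nx-\lambda x+d+b',\qquad b'=(Q-I)(d-\kappa M),$$
where
$$|b'|_*\le CL^{9/2}\varepsilon^2s,\qquad|b|_*\le CL\varepsilon s .$$
Direct expansion gives
$$\tilde\Omega-\Omega=-\kappa M^T\bar x+\tfrac12\kappa^2|M|^2-(p+\kappa M)^T\bar b+2\rho(\tilde r-r). \tag{B.1}$$
Since $|\tilde r-r|\le|b|_*$, we obtain $|\tilde\Omega-\Omega|\le CL^{15/2}\varepsilon s$. This is the first bound in (24).

Concavity of the square root gives $\tilde r-r\le\langle v,b\rangle/r+|b|_*^2/(2r)$. Let $\omega=2\rho v/r-p$, so that $|\omega|_*\le3\rho$. Then (B.1) yields
$$\tilde\Omega-\Omega\le-\kappa M^T\bar x+\varepsilon\langle\omega,Nx\rangle-\lambda\langle\omega,x\rangle+\langle\omega,d\rangle+\mathcal R, \tag{B.2}$$
where
$$\mathcal R=3\rho|b'|_*+\tfrac12\kappa^2L+\kappa\sqrt L\,|b|_*+\rho|b|_*^2/r .$$
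Using $s/r\le2\rho$, the four terms of $\mathcal R$ are at most $C\varepsilon^2\rho s$ times $L^{9/2}$, $L^7$, $L^{9/2}$ and $L^6$, respectively. Also $|\mathbb E_k\langle\omega,d\rangle|\le3\sqrt L\,\varepsilon^2\rho s$.

We estimate the first three terms of (B.2) in turn. By (18) and the definition of $D$,
$$-\kappa\,\mathbb E_kM^T\bar x\le-\kappa(D-h)+CL^4\varepsilon^2\rho s .$$

The root mean square of $2n$ nonnegative numbers is at most $\sqrt{2n}$ times their mean. Thus (17) gives $|Gx|_*\le CL^2(D+h)+2\sqrt L\,\varepsilon s$. With (18) and $C\rho L^2\varepsilon\le\kappa/2$, we get
$$\varepsilon\,\mathbb E_k\langle\omega,Nx\rangle\le\tfrac\kappa2(D+h)+CL\varepsilon^2\rho s .$$

For the third term,
$$\langle\omega,x\rangle=\frac{2\rho|v|_*^2}r-\frac{2\rho\,p^T\bar v}r-p^T\bar v+|p|^2\ge2\rho(r-1)-2\rho^2-\rho r\ge\rho r-4\rho^2 .$$

All the error terms together are at most $CL^7\varepsilon^2\rho s\le\lambda\rho(r+\rho)/2$. Therefore
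$$\mathbb E_k[\tilde\Omega-\Omega]\le-\tfrac\kappa2D+\tfrac{3\kappa}2h-\tfrac12\lambda\rho r+\tfrac92\lambda\rho^2 .$$
By (20), $\rho r\ge\Omega/3-\rho^2/6$. Dividing by $2L^7$ gives the first inequality in (23).

For the determinant, let $\Delta'$ consist of the last $n$ columns of $\Delta$. Then
$$\tilde\nu-\nu=-\ln\det Q-\ln\det(I+\Delta').$$
For $\|E\|\le1/2$ we have $|\ln\det(I+E)-\operatorname{tr}E|\le n\|E\|^2$. This gives $|\tilde\nu-\nu|\le CnL\varepsilon\le L^2\varepsilon$. With (10) and (18), it also gives
$$\mathbb E_k[\tilde\nu-\nu]\le-\varepsilon h+n\lambda+CL^3\varepsilon^2\le-\varepsilon h+\gamma .$$
This completes (23) and (24). ∎
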